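\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\hf}{\widehat f}

\title{Regret Limits of Idealized Diffusion-based Mode Seeking\\ under a Squared Exponential Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion-based Mode Seeking (DMS) is a Bayesian optimization method that labels $m$ pseudo-inputs by the posterior mean plus $\rho$ standard deviations, trains a conditional diffusion model on them, and evaluates the mode at the highest label. Its known guarantee improves with $m$, but its regret was left open. We determine the regret, up to constants in the exponent, for a known squared exponential Gaussian process on a cube with Gaussian noise and a random initial design. We assume that each query almost always maximizes the pseudo-label up to a polynomially small error in $m$, and that it has density at most $m$. Both conditions hold for large $m$ when the model exactly reproduces an unrefined pseudo-dataset. Up to a factor $O(1+\rho)$, the average Bayesian regret after $n$ evaluations is $\exp(-\Theta(\min\{\log n,\log m,\rho^2+\kappa\log\kappa\}))$, where $\kappa=2+\log n/\log m$. Thus a larger pseudo-dataset first helps and then hurts. For fixed $\rho$, the regret vanishes exactly when $m\to\infty$ and $m=n^{o(1)}$, and the best choice of $m$ gives $\exp(-\Theta(\sqrt{\log n\log\log n}))$. No choice gives a polynomial rate.
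\end{abstract}

\section{Introduction}\label{sec:intro}
Bayesian optimization (BO) approaches the problem
\begin{equation}
f^\star=\max_{x\in\X}f(x)
\end{equation}
by fitting a Gaussian process (GP) to noisy evaluations and using the posterior to choose the next one. Zheng, Wang, Ng and Zhou \citep{dms} recently proposed to make this choice with a conditional diffusion model (CDM). Their method, Diffusion-based Mode Seeking (DMS), builds a pseudo-dataset of size $m$ with labels $\mu_t+\rho\sigma_t$, trains the CDM on it, and queries the mode of the learned distribution at the largest label. Their experiments fix $\rho=1$.

For the squared exponential (SE) kernel, Theorem~1 of \citep{dms} bounds the gap between a target label and the expected objective value of a generated point. The bound has a term $\widetilde O(n^{-1/2})$ in the number of evaluations and a term that decreases polynomially in $m$, for a fixed complexity of the score network. The authors leave open the convergence and regret of the sequential procedure, and the selection of $\rho$ and $m$. It is natural to hope that a large pseudo-dataset turns their bound into a polynomial regret rate.

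Earlier work treats the two parameters separately. A constant exploration coefficient is known to be dangerous. Takeno et al.\ \citep{takeno} give a finite-domain instance on which it causes linear regret for GP-UCB, and Banihashem et al.\ \citep{banihashem} show that two-armed bandits fail with probability $e^{-\Theta(\rho^2)}$. Polynomial rates are available with a growing coefficient \citep{srinivas}, a randomized coefficient \citep{takeno,width}, or added exploration rounds \citep{khl}. Finite candidate sets are analyzed by Kim et al.\ \citep{klc}, who use a growing coefficient and count the inexactness as an additional cost.

However, these results do not determine the regret of DMS, for two reasons. (1) A finite pseudo-dataset scatters the queries around the maximizer of the pseudo-label. Random perturbations can replace exploration, as Kannan et al.\ \citep{kannan} showed for linear contextual bandits. (2) SE sample paths are analytic, so data from a tiny neighborhood carry information about the entire domain. The finite-arm failures rest on an abandoned arm remaining unknown, and here it need not remain so.

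In this paper we quantify this effect from both sides. The scatter reveals about $\log n/\log m$ orders of derivatives, and the regret depends on how far these derivatives extrapolate. As a consequence, the sampling error that the bound of \citep{dms} asks us to remove is what allows DMS to converge. To our knowledge, neither the resulting rate nor the non-monotone dependence on $m$ was known, even for GP-UCB on random candidates, which our model includes.

We work with a known SE kernel on a cube and with two assumptions on the generative stage, called accuracy and spread. We make three contributions.
\begin{itemize}
\item[1).] Under both assumptions, we determine the exponent of the average Bayesian regret up to constant factors, jointly in $n$, $m$ and $\rho$, apart from a prefactor $1+\rho$. For fixed $\rho$, the best rate is $\exp(-\Theta(\sqrt{\log n\log\log n}))$.
\item[2).] Under accuracy alone and for large $m$, the lower bound holds for every final recommendation computed from the data. For fixed $\rho$ and a suitable polynomial $m$, the queries meet their target labels at the average rate $\widetilde O(n^{-1/2})$ while the regret stays above a constant.
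\item[3).] We transfer the obstruction to the reproducing kernel Hilbert space (RKHS) used in \citep{dms}. For fixed $\rho$, accurate DMS with polynomially growing pseudo-datasets fails forever, with positive probability, on a fixed function. Under both assumptions, the best worst-case rate on the ball of radius $(\log n)^d$ is again $\exp(-\Theta(\sqrt{\log n\log\log n}))$.
\end{itemize}
Section~\ref{sec:background} reviews BO and DMS. Section~\ref{sec:method} states the assumptions and explains the constructions. Section~\ref{sec:theory} gives the results, and Section~\ref{sec:conclusion} concludes. Limitations and complete proofs follow in the appendices.

\section{Background}\label{sec:background}
\subsection{Bayesian Optimization}
Let $\X=[0,1]^d$ and $k(x,x')=\exp(-|x-x'|^2/(2\ell^2))$, with RKHS $\Hk$. We observe $y_i=f(x_i)+\xi_i$ with independent $\xi_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The initial design $x_1,\dots,x_{n_0}$, with $n_0\ge1$, is independent of $f$ and the noise. We require only that $x_1$ be uniform on $\X$, as it is for scrambled Sobol, Latin hypercube and i.i.d.\ uniform designs.

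Let $\F_t$ contain the first $t$ observations and the internal randomness used to obtain them. Round $t\ge n_0$ selects $x_{t+1}$ from $\F_t$ and fresh randomness. The posterior mean and standard deviation under the prior $\mathcal{GP}(0,k)$ are $\mu_t$ and $\sigma_t$. Except where an objective is explicitly fixed, $f$ is drawn from this prior.

We use four standard facts about the SE kernel.
\begin{itemize}
\item[(F1)] Put $\|g\|_t^2=\|g\|_\Hk^2+\sigma^{-2}\sum_{i\le t}g(x_i)^2$. The posterior standard deviation of a finite linear combination $Lf$ of function values is $\sup\{|Lg|:\|g\|_t\le1\}$.
\item[(F2)] Every $g\in\Hk$ has $\|g\|_\infty\le\|g\|_\Hk$ and $\Lip(g)\le\|g\|_\Hk/\ell$. Its $j$th derivative in a unit direction is at most $\ell^{-j}\sqrt{(2j-1)!!}\,\|g\|_\Hk$ in absolute value. With (F1), this gives $\sigma_t\le1$ and $\Lip(\sigma_t)\le1/\ell$.
\item[(F3)] With $w(x)=e^{-|x|^2/(2\ell^2)}$, the functions $\phi_\nu(x)=w(x)x^\nu/(\ell^{|\nu|}\sqrt{\nu!})$, $\nu\in\mathbb N_0^d$, form an orthonormal basis of $\Hk$ \citep{steinwart}. A prior sample is $\sum_\nu Z_\nu\phi_\nu$ with independent standard normal $Z_\nu$. It is smooth, and $\E e^{c_0\Lip(f)^2}<\infty$ for some $c_0>0$ by Fernique's theorem.
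\item[(F4)] For every design with Gram matrix $\mathbf K_n$, both $\log\det(I+\sigma^{-2}\mathbf K_n)$ and $\sum_{t<n}\sigma_t^2(x_{t+1})$ are $O((\log n)^{d+1})$ \citep{srinivas}.
\end{itemize}

\subsection{Diffusion-based Mode Seeking}
In round $t$, DMS uses the pseudo-label function
\begin{equation}
\hf_t=\mu_t+\rho\sigma_t,\qquad \rho\ge0.
\end{equation}
It draws $m$ starting points, refines each by $K$ steps of L-BFGS, and labels the results by $\hf_t$. Let $\widehat y_t^\star$ be the largest label. A CDM trained on these pairs is conditioned on $\widehat y_t^\star$, and an estimate of its mode becomes $x_{t+1}$.

\section{Methodology}\label{sec:method}
\subsection{A Model of the Generative Stage}
We describe the generative stage by two properties of its output. Fix $\alpha\in(0,1]$ and put $h=m^{-\alpha}$. Round $t$ is \emph{accurate} if
\begin{equation}
\hf_t(x_{t+1})\ge\max_\X\hf_t-h\Lip(\hf_t).
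\end{equation}

\begin{assumption}[Accuracy]\label{asm:acc}
Given any history, the next round is accurate with probability at least $1-e^{-1/h}$.
\end{assumption}

\begin{assumption}[Spread]\label{asm:spread}
Given any history, the next query has Lebesgue density at most $m$.
\end{assumption}

The following lemma gives two versions of DMS with these properties.

\begin{lemma}\label{lem:model}
Suppose that each round draws fresh i.i.d.\ uniform or scrambled Sobol starting points. The following statements hold for all sufficiently large $m$.
\begin{itemize}
\item[(i)] If $K=0$ and the query is a pseudo-input with the largest label, then both assumptions hold with $\alpha=1/(d+2)$.
\item[(ii)] Let $K$ be arbitrary, let refinement never lower a label, and fix $\vartheta\in(0,1]$ and $r=m^{-\vartheta/(d+2)}$. Let $Q$ be the distribution on $\X$ whose mode is sought. Suppose that, given any history, with probability at least $1-e^{-1/r}$,
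\[
\E_{x\sim Q}\operatorname{dist}\big(x,\{\hf_t=\widehat y_t^\star\}\big)\le m^{-\vartheta}.
\]
If the query maximizes $x\mapsto Q(B(x,r))$, then Assumption~\ref{asm:acc} holds for any fixed $\alpha<\vartheta/(d+2)$. If the query is instead uniform on a subcube of $\X$ of side $m^{-1/d}$ containing this mode, then both assumptions hold.
\end{itemize}
\end{lemma}

Case (i) is what DMS does without refinement when the CDM reproduces its training set and the labels are distinct. Case (ii) covers an imperfect CDM that is polynomially close to its target in Wasserstein distance. Taking the mode is important there, because it discards the rare distant samples that could otherwise explore.

\subsection{Strategy for the Lower Bound}
We exhibit an event on which the posterior mean falls steeply away from two vertices $u$ and $v$. A martingale bound keeps it steep, so accurate queries stay within $O(h)$ of these vertices. A reflection argument then keeps $u$ ahead of $v$ by a small margin, which limits the number of queries near $v$. This step is related to the martingale argument for the failure of Bayesian greedy play in \citep[Section~6]{banihashem}, credited there to Sellke.

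The remaining queries cannot detect a perturbation that vanishes to order $j\asymp\kappa$ at $u$. Such a perturbation can have unit RKHS norm and size $e^{-O(j\log j)}$ at $v$, and this is the source of the term $\kappa\log\kappa$. The ratio $\log n/\log(1/h)$ also appears, for a different purpose, in the study of designs confined to a ball in \citep[Proposition~3.4]{width}.

\subsection{Strategy for the Upper Bound}
An analytic function that is not small everywhere cannot be extremely small on a set of volume $1/(2m)$. Queries with density at most $m$ therefore detect it, wherever they concentrate. We prove the required Remez-type estimate by interpolation along a ray, following the reduction of Brudnyi and Ganzburg \citep{bg}. The underlying trade-off between noise and polynomial degree is familiar from analytic extrapolation \citep{demanet}.

\section{Theoretical Analysis}\label{sec:theory}
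\paragraph{Notations}
Positive constants $c,C$ may change between occurrences and depend only on $d,\ell,\sigma,n_0,\alpha$. In statements that fix $\rho$, they may also depend on $\rho$. We take $m\ge2$ and $n\ge\max\{2n_0,3\}$, and put
\begin{equation}
\kappa=2+\frac{\log n}{\log m},\qquad
\Lambda=\rho^2+\kappa\log\kappa,\qquad
\Gamma=\min\{\log n,\log m,\Lambda\},\qquad
L_n=\sqrt{\log n\log\log n}.
\end{equation}
The parameters $\rho$ and $m$ may depend on $n$. They are constant during a run, except in Theorem~\ref{thm:rkhs}(i).

\begin{definition}
The average regret on a fixed objective and the average Bayesian regret are
\begin{equation}
R_n(f)=\frac1{n-n_0}\sum_{t=n_0}^{n-1}\E_f\big[f^\star-f(x_{t+1})\big],
\qquad R_n=\E_{f\sim\mathcal{GP}(0,k)}R_n(f).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:acc} and~\ref{asm:spread},
\begin{equation}
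c\,e^{-C\Gamma}\le R_n\le C(1+\rho)\,e^{-c\Gamma}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rate}
Fix $\rho$, and consider a version of DMS that satisfies both assumptions with the same $\alpha$ for all sufficiently large $m$. Over this range of $m$, as $n\to\infty$:
\begin{itemize}
\item[(i)] $R_n\to0$ if and only if $m\to\infty$ and $\log m=o(\log n)$;
\item[(ii)] $\inf_m R_n=\exp(-\Theta(L_n))$, and every choice with $\log m\asymp L_n$ has this rate.
\end{itemize}
\end{corollary}

\begin{remark}
The term $\log m$ in $\Gamma$ is the resolution of the pseudo-dataset, and it improves with $m$. The term $\kappa\log\kappa$ is the accuracy of extrapolation, and it deteriorates with $m$. The term $\rho^2$ is the contribution of optimism, as in finite-armed bandits \citep{banihashem}. A polynomial rate requires both $\log m=\Omega(\log n)$ and $\rho^2=\Omega(\log n)$. In contrast, a \emph{randomized} coefficient of typical size $O(\sqrt{\log\log n})$ suffices for exact UCB maximization \citep{width}.
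\end{remark}

\begin{theorem}\label{thm:lower}
Suppose only Assumption~\ref{asm:acc}.
\begin{itemize}
\item[(i)] If $\log m\ge C\Lambda$, then every possibly randomized recommendation $\widehat x$ computed from $\F_n$ satisfies
\[
\E[f^\star-f(\widehat x)]\ge e^{-C\Lambda}.
\]
In particular, $R_n\ge e^{-C\Lambda}$.
\item[(ii)] For all $m$, the queries satisfy
\[
\frac1{n-n_0}\sum_{t=n_0}^{n-1}\E\big[\widehat y_t^\star-f(x_{t+1})\big]
\le C(1+\rho)m^{-\alpha}+C\rho\sqrt{\frac{(\log n)^{d+1}}n}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The summand in (ii) is the sub-optimality of \citep{dms}, applied to the query at its target label. For fixed $\rho$ and $m=\lceil n^{1/(2\alpha)}\rceil$, its average is $\widetilde O(n^{-1/2})$, while (i) gives regret at least $c$ for large $n$. A guarantee of this kind therefore cannot be upgraded to a regret bound, whatever is done with the data afterwards.
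\end{remark}

\begin{theorem}\label{thm:rkhs}
Fix $\rho$.
\begin{itemize}
\item[(i)] For every $a>0$ there is $m_0$ with the following property. If round $t$ satisfies Assumption~\ref{asm:acc} with a deterministic size $m_t\ge m_0t^a$, then some fixed $f\in\Hk$ has
\[
\Pp_f\Big(f^\star-\sup_{i\ge1}f(x_i)\ge1\Big)>0.
\]
\item[(ii)] In the setting of Corollary~\ref{cor:rate},
\[
\inf_m\ \sup_{\|f\|_\Hk\le(\log n)^d}R_n(f)=\exp(-\Theta(L_n)).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) concerns the simple regret reported in the experiments of \citep{dms}. Part (ii) excludes, for fixed $\rho$ and any choice $m=m(n)$, a bound on $R_n(f)$ that is polynomial in $\|f\|_\Hk$ and decays polynomially in $n$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determined the regret of DMS, up to constants in the exponent, for an SE prior and an accurate generative stage with bounded density. With a fixed exploration coefficient, convergence depends on the scatter caused by a finite pseudo-dataset. Balancing this scatter against resolution gives $\exp(-\Theta(\sqrt{\log n\log\log n}))$. Within this model, a polynomial rate requires a change in the exploration rule and cannot come from better training alone.

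\appendix
\section{Limitations}
First, the constants in the exponents are not matched and depend on the dimension. The results make no numerical prediction at the budgets used in \citep{dms}.

Second, we do not verify the assumptions for the implementation in \citep{dms}, which refits the GP and uses guidance, early stopping and a data-dependent mean-shift bandwidth. A generative stage that makes large errors with polynomial frequency violates Assumption~\ref{asm:acc} and may benefit from those errors. If refinement gives the query an atom, Assumption~\ref{asm:spread} fails and only Theorems~\ref{thm:lower} and~\ref{thm:rkhs}(i) apply.

Third, the RKHS radius in Theorem~\ref{thm:rkhs}(ii) grows polylogarithmically. We do not prove the lower bound of that part for a fixed radius.

\section{Regret of Diffusion-based Mode Seeking}\label{app:regret}
The lemmas in this appendix are proved in Appendix~\ref{app:lemmas}.

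\subsection{Lower Bound for Every Recommendation}
Let $e_1$ be the first coordinate vector, and put
\[
u=0,\qquad v=e_1,\qquad z=(\tfrac12,1,\dots,1),\qquad F=-k(\cdot,z),\qquad b=\frac{e^{-d/(2\ell^2)}}{4\ell^2}.
\]
Let $\pi(x)$ be the nearer of $u$ and $v$ to $x$, with ties sent to $u$. Call $\psi$ \emph{$A$-steep} if $\Lip(\psi-AF)\le bA/2$. Write $D=f(u)-f(v)$, and let $D_t$ and $s_t$ be its posterior mean and standard deviation.

\begin{lemma}\label{lem:geometry}
If $\psi$ is $A$-steep, then $\psi(x)\le\psi(\pi(x))-\frac{bA}2|x-\pi(x)|$ on $\X$. If also $\psi(x)\ge\max\psi-h\Lip(\psi)$, then
\[
|x-\pi(x)|\le C_1h\quad\text{and}\quad\psi(\pi(x))\ge\max\psi-CAh,\qquad C_1:=1+\frac2{b\ell}.
\]
\end{lemma}

\begin{lemma}\label{lem:trap}
For $A\ge C(1+\rho)$ there is an event $\mathcal E_A\in\F_{n_0}$ with $\Pp(\mathcal E_A)\ge e^{-CA^2}$ on which $\mu_{n_0}$ is $A$-steep, $2b\le D_{n_0}\le C$, $c\le s_{n_0}\le2$, and
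\[
\Pp\big(\mu_t\text{ and }\hf_t\text{ are $A$-steep for all }t\ge n_0\mid\F_{n_0}\big)\ge1-Ce^{-cA^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:barrier}
If $0<\epsilon\le\Delta$ and $\Delta+\epsilon\le b$, then on $\mathcal E_A$,
\[
\Pp\big(D_t\ge\Delta\text{ for }n_0\le t\le n,\ \text{and }D\le\Delta+\epsilon\mid\F_{n_0}\big)\ge c\epsilon^2.
\]
\end{lemma}

\begin{lemma}\label{lem:residual}
There is a constant $C_2$ with the following property. Let $A\ge1$ and $j\ge1$ satisfy
\[
\epsilon\ell^j\sqrt{j!}\le1,\qquad n(C_1h)^{2j}\le1,\qquad C_2Ah\le\epsilon\le1.
\]
Suppose that, for all $n_0\le t<n$, round $t$ is accurate, $\hf_t$ is $A$-steep and $D_t\ge(1+\rho)\epsilon$. Then $s_n\ge c\epsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Note that $\Lambda\ge1$, $\kappa\le2\Lambda$ and $1+\rho\le2\sqrt\Lambda$. Put
\[
j=\lceil\kappa/\alpha\rceil,\qquad \epsilon=e^{-a_1\Lambda},\qquad \Delta=(1+\rho)\epsilon,\qquad A=a_2\sqrt\Lambda,
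\]
and suppose that $\log m\ge a_3\Lambda$. We choose the constants $a_1,a_2,a_3$ in this order.

Take $a_1$ so large that $\Delta+\epsilon\le b$ and $\epsilon\ell^j\sqrt{j!}\le1$. Take $a_2$ so large that Lemma~\ref{lem:trap} applies and its failure probability is at most a quarter of the bound in Lemma~\ref{lem:barrier}. Finally, take $a_3\ge2$ so large that $C_2Ah\le\epsilon$, that $C_1h\le\sqrt h$, and that $ne^{-1/h}$ is also at most a quarter of that bound. The last requirement can be met because $\log n\le\kappa\log m\le(\log m)^2$, so that $ne^{-1/h}\le1/m$ for large $m$. These choices also give $n(C_1h)^{2j}\le nm^{-\alpha j}\le1$.

Let $\mathcal B\in\F_n$ be the event that $\mathcal E_A$ occurs, all rounds before $n$ are accurate, and, for $n_0\le t\le n$, both $\mu_t$ and $\hf_t$ are $A$-steep and $D_t\ge\Delta$. Assumption~\ref{asm:acc} and Lemmas~\ref{lem:trap} and~\ref{lem:barrier} give
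\begin{equation}\label{eq:prob}
\Pp(\mathcal B,\ D\le\Delta+\epsilon)\ge c\epsilon^2e^{-CA^2}.
\end{equation}
On $\mathcal B$, Lemma~\ref{lem:geometry} and $D_n>0$ imply $\max\mu_n=\mu_n(u)$. Hence every recommendation satisfies
\begin{equation}\label{eq:conditional}
\E[f^\star-f(\widehat x)\mid\F_n]\ge\E[\max\{f(u),f(v)\}-f(u)\mid\F_n]=\E[(-D)_+\mid\F_n]
\ge\epsilon\,\Pp(D\le-\epsilon\mid\F_n).
\end{equation}
For a standard normal $Z$ with distribution function $\Phi$, Cauchy--Schwarz gives
\[
\Phi(y)^2=\Big(\E\big[\mathbf 1\{Z\le y-r\}e^{-rZ-r^2/2}\big]\Big)^2\le e^{r^2}\Phi(y-r).
\]
Apply this with $y=(\Delta+\epsilon-D_n)/s_n$ and $r=(\Delta+2\epsilon)/s_n$. On $\mathcal B$ we have $r\le C(1+\rho)$ by Lemma~\ref{lem:residual}. Conditional regret is nonnegative off $\mathcal B$, so \eqref{eq:conditional}, Jensen's inequality and \eqref{eq:prob} yield
\begin{align*}
\E[f^\star-f(\widehat x)]
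&\ge\epsilon e^{-C(1+\rho)^2}\,\E\big[\mathbf 1_{\mathcal B}\,\Pp(D\le\Delta+\epsilon\mid\F_n)^2\big]\\
&\ge\epsilon e^{-C(1+\rho)^2}\,\Pp(\mathcal B,\ D\le\Delta+\epsilon)^2\ge e^{-C\Lambda}.
\end{align*}
Taking $\widehat x$ uniformly from $x_{n_0+1},\dots,x_n$ gives the bound on $R_n$.
\end{proof}

\subsection{Matching Bounds for the Average Regret}
\begin{lemma}\label{lem:extrapolation}
Under Assumption~\ref{asm:spread}, for every fixed objective and every $t\ge n_0+\sqrt n$,
\[
\E_f\|\sigma_t\|_\infty\le C\exp\big(-c\min\{\log m,\kappa\log\kappa\}\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii) and Theorem~\ref{thm:main}]
\emph{Upper bounds.} Decompose the regret as
\begin{equation}\label{eq:decomposition}
f^\star-f(x_{t+1})=\underbrace{f^\star-\max\hf_t}_{(A)}
+\underbrace{\max\hf_t-\hf_t(x_{t+1})}_{(B)}
+\underbrace{\hf_t(x_{t+1})-f(x_{t+1})}_{(C)}.
\end{equation}
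Assumption~\ref{asm:acc} gives
\begin{equation}\label{eq:inner}
\E[(B)\mid\F_t]\le\big(h+\sqrt d\,e^{-1/h}\big)\Lip(\hf_t)\le Ch\Lip(\hf_t).
\end{equation}
Jensen's inequality and (F2) give $\E\Lip(\hf_t)\le\E\Lip(f)+\rho/\ell$. Next, $\E(C)=\rho\,\E\sigma_t(x_{t+1})$, whose average over $t$ is at most $C\rho\sqrt{(\log n)^{d+1}/n}$ by (F4). Since $\widehat y_t^\star\le\max\hf_t$, these two estimates prove Theorem~\ref{thm:lower}(ii).

For $(A)$, take $\eta\in(0,1]$ and a grid of at most $(2/\eta)^d$ points with covering radius at most $\sqrt d\,\eta$. Then
\[
(A)\le\sqrt d\,\eta\Lip(f)+\sum_{x\in\text{grid}}\big(f(x)-\hf_t(x)\big)_+.
\]
Each summand has conditional expectation $\sigma_t(x)\E(Z-\rho)_+\le\|\sigma_t\|_\infty e^{-\rho^2/2}$. Optimizing $\eta$ gives
\[
\E(A)\le C\big(e^{-\rho^2/2}\,\E\|\sigma_t\|_\infty\big)^{1/(d+1)}.
\]
We apply Lemma~\ref{lem:extrapolation} for $t\ge n_0+\sqrt n$ and use $\sigma_t\le1$ before that time. Altogether,
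\[
R_n\le C(1+\rho)\big(m^{-\alpha}+n^{-1/4}\big)+C\exp\big(-c\rho^2-c\min\{\log m,\kappa\log\kappa\}\big)
\le C(1+\rho)e^{-c\Gamma}.
\]

\emph{Lower bounds.} First, $F\in\Hk$ lies in the support of the prior on $C^1(\X)$, so $f$ is $1$-steep with positive probability. For such $f$, Lemma~\ref{lem:geometry} gives $f^\star-f(x)\ge\frac b2|x-\pi(x)|$. The set $\{|x-\pi(x)|\le(4m)^{-1/d}\}$ has volume at most $1/(2m)$, so each query misses it with probability at least $1/2$. Thus $R_n\ge cm^{-1/d}$.

Second, the initial data do not depend on $\rho$, so we may use Lemma~\ref{lem:trap} with $\rho=0$ and a constant $A$. On $\mathcal E_A$, the argument for \eqref{eq:conditional} shows that round $n_0$ has conditional regret at least $\E[(-D)_+\mid\F_{n_0}]\ge c$. Thus $R_n\ge c/n$.

Third, $R_n\ge ce^{-C\Lambda}$. This follows from Theorem~\ref{thm:lower}(i) if $\log m\ge a_3\Lambda$, and from the first bound otherwise. The three bounds together give $R_n\ge ce^{-C\Gamma}$.
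\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For fixed $\rho$, we have $\Gamma\to\infty$ exactly when $m\to\infty$ and $\kappa\to\infty$, which proves (i). If $\log m\le L_n$, then $\Gamma\le L_n$. If $\log m\ge L_n$, then $\kappa\le2+\sqrt{\log n/\log\log n}$ and $\Gamma\le CL_n$. When $\log m\asymp L_n$, we also have $\kappa\log\kappa\asymp L_n$. This proves (ii).
\end{proof}

\subsection{Objectives in the RKHS}
\begin{proof}[Proof of Theorem~\ref{thm:rkhs}(i)]
We use a change of measure in the manner of Lai and Robbins \citep{lai}. Put $h_t=m_t^{-\alpha}$. Choose $m_0$ so that $C_1h_t\le1/4$ for all $t$ and $\sum_te^{-1/h_t}\le1/4$. Choose $A$ so that the failure probability in Lemma~\ref{lem:trap} is at most $1/4$. By Lemma~\ref{lem:geometry}, with positive probability under the prior,
\begin{equation}\label{eq:confined}
|x_{t+1}-\pi(x_{t+1})|\le C_1h_t\qquad\text{for all }t\ge n_0.
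\end{equation}
Take $n_0+1$ disjoint open balls inside $\X$ whose points have first coordinate in $(1/3,2/3)$. On \eqref{eq:confined}, at least one of them is never queried. Hence there are a fixed ball $U$ and, by Fubini's theorem, a fixed smooth $f_0$ such that the event
\[
\mathcal G=\{\eqref{eq:confined}\text{ holds and no query lies in }U\}
\]
has $\Pp_{f_0}(\mathcal G)>0$.

Choose $j$ with $\sum_th_t^{2j}<\infty$. Let $p$ be a polynomial that agrees with $f_0/w$ through order $j-1$ at $u$ and at $v$. Put $W(x)=w(x)|x-u|^{2j}|x-v|^{2j}$. Let $\chi\ge0$ be continuous, compactly supported in $U$, and of maximum $1$. The function $\chi/W$, extended by zero, is continuous. By the Weierstrass theorem, some polynomial $q$ has $\|Wq-\chi\|_\infty\le1/4$. Define
\[
f=wp+MWq,\qquad M=4\|wp\|_\infty+2.
\]
Then $f\in\Hk$ by (F3), and $\sup_Uf-\sup_{\X\setminus U}f\ge M/2-2\|wp\|_\infty=1$.

Moreover, $|f(x)-f_0(x)|=O(|x-\pi(x)|^j)$. Let $\mathcal G_n\in\F_n$ impose the conditions of $\mathcal G$ on the first $n$ queries. On $\mathcal G_n$, the sum $V_n=\sigma^{-2}\sum_{i\le n}(f-f_0)(x_i)^2$ is at most a constant $V$ that does not depend on $n$. The Gaussian likelihood ratio $Y_n=d\Pp_{f_0}/d\Pp_f$ on $\F_n$ satisfies $\E_f[Y_n^2e^{-V_n}]=1$. By Cauchy--Schwarz,
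\[
\Pp_{f_0}(\mathcal G_n)^2\le e^V\,\Pp_f(\mathcal G_n).
\]
Letting $n\to\infty$ gives $\Pp_f(\mathcal G)>0$. On $\mathcal G$, every query has regret at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rkhs}(ii)]
\emph{Lower bound.} Draw $f$ from the prior, and let $f_J$ keep the terms with $|\nu|<J=\lceil\log n\rceil$ in (F3). The multinomial theorem gives $\|\phi_\nu\|_\infty^2\le(d/\ell^2)^{|\nu|}/|\nu|!$. Therefore $\E\|f-f_J\|_\infty^2\le n^{-4}$ for large $n$.

By Pinsker's inequality, the laws of the history under $f$ and $f_J$ differ in total variation by at most $\sqrt n\,\|f-f_J\|_\infty/(2\sigma)$. Hence
\[
R_n(f)\le R_n(f_J)+\big(2+\sqrt n\,\|f\|_\infty/\sigma\big)\|f-f_J\|_\infty.
\]
Also, $\|f_J\|_\Hk^2$ is chi-squared with at most $J^d$ degrees of freedom, so it exceeds $(\log n)^{2d}$ with probability at most $n^{-2}$ for large $n$. Using $R_n(f_J)\le2\|f_J\|_\Hk$ on that event and applying Cauchy--Schwarz, we obtain, uniformly in $m$,
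\[
\sup_{\|g\|_\Hk\le(\log n)^d}R_n(g)\ge R_n-Cn^{-1/2}.
\]
Corollary~\ref{cor:rate} now gives the lower bound.

\emph{Upper bound.} We use the self-normalized bound of \citep{abbasi}: for $f\in\Hk$ and any adaptive design, with probability at least $1-\delta$, for all $t$,
\[
\|f-\mu_t\|_t\le\|f\|_\Hk+\sqrt{\log\det(I+\sigma^{-2}\mathbf K_t)+2\log(1/\delta)}.
\]
For $\delta=1/n$, $t\le n$ and $\|f\|_\Hk\le(\log n)^d$, the right side is at most $\beta=C(\log n)^d$. When $\|f-\mu_t\|_t\le\beta$, facts (F1) and (F2) give
\[
\|f-\hf_t\|_\infty\le(\beta+\rho)\|\sigma_t\|_\infty,\qquad \Lip(\hf_t)\le C(\beta+\rho).
\]
Otherwise the regret of the round is at most $2\|f\|_\Hk$. By \eqref{eq:decomposition}, \eqref{eq:inner} and Lemma~\ref{lem:extrapolation},
\[
R_n(f)\le C(\log n)^d\Big(n^{-1/2}+m^{-\alpha}+e^{-c\min\{\log m,\kappa\log\kappa\}}\Big).
\]
For $\log m\asymp L_n$, this is at most $e^{-cL_n}$ when $n$ is large.
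\end{proof}

\section{Proofs of the Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:model}}
\begin{proof}
Fix a maximizer of $\hf_t$ and put $r_0=m^{-1/(d+2)}$. Independent starts all miss its $r_0$-ball with probability at most $e^{-cmr_0^d}\le e^{-1/r_0}$ for large $m$. Scrambled Sobol starts have covering radius $O(m^{-1/d})$ by their net property, so they never miss it for large $m$. Thus, with probability at least $1-e^{-1/r_0}$,
\[
\widehat y_t^\star\ge\max\hf_t-r_0\Lip(\hf_t).
\]
This proves accuracy in (i). Each start is uniform, so the selected one lies in a set $S$ with probability at most $m\operatorname{vol}(S)$. This proves spread.

For (ii), covering $\X$ by balls shows that the mode $x$ has $Q(B(x,r))\ge cr^d$. If $x$ were farther than $2r$ from $\{\hf_t=\widehat y_t^\star\}$, the expected distance under $Q$ would be at least $cr^{d+1}$. For large $m$, this exceeds $r^{d+2}=m^{-\vartheta}$, contrary to the hypothesis. So, with probability at least $1-2e^{-1/r}$, the label of the query is within $(r_0+2r+\sqrt d\,m^{-1/d})\Lip(\hf_t)$ of the maximum, with or without the final randomization. This gives Assumption~\ref{asm:acc} for large $m$. The uniform distribution on the subcube has density $m$.
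\end{proof}

\subsection{Proof of Lemma~\ref{lem:geometry}}
\begin{proof}
Writing $x^{(i)}$ for the coordinates of $x$, we have
\[
|\pi(x)-z|^2-|x-z|^2=x^{(1)}(1-x^{(1)})+\sum_{i\ge2}x^{(i)}(2-x^{(i)})\ge\tfrac12|x-\pi(x)|.
\]
On $[0,d]$, the derivative of $r\mapsto-e^{-r/(2\ell^2)}$ is at least $2b$. Hence $F(\pi(x))-F(x)\ge b|x-\pi(x)|$, and the first claim follows. The other two follow from the first and from $\Lip(\psi)\le A(1/\ell+b/2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trap}}
\begin{proof}
We may assume $A\ge2$. Put $z_A=z+e_1/A\in\X$ and
\[
\mathcal E_A=\big\{\|\mu_{n_0}+Ak(\cdot,z_A)\|_\Hk\le b\big\}.
\]
Write $\mu_{n_0}=\sum_{i\le n_0}\lambda_ik(\cdot,x_i)$. Given the initial design, $\lambda\sim\mathcal N(0,(\mathbf K_{n_0}+\sigma^2I)^{-1})$. Its density is at least $c\exp(-(n_0+\sigma^2)|\lambda|^2/2)$. Since $\|k(\cdot,x)-k(\cdot,x')\|_\Hk\le|x-x'|/\ell$, the event $\mathcal E_A$ occurs whenever
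\[
|x_1-z_A|\le\frac{b\ell}{2A}\qquad\text{and}\qquad|\lambda_1+A|+\sum_{i\ge2}|\lambda_i|\le\frac b2.
\]
This has probability at least $cA^{-d}e^{-CA^2}\ge e^{-C'A^2}$.

Because $|u-z_A|^2-|v-z_A|^2=2/A$, the mean value theorem gives $A(k(v,z_A)-k(u,z_A))\in[4b,\ell^{-2}]$. On $\mathcal E_A$, the value $D_{n_0}$ is within $2b$ of this number. Next, $\|g\|_{n_0}^2\le(1+n_0/\sigma^2)\|g\|_\Hk^2$, so (F1) gives
\[
\frac{2-2k(u,v)}{1+n_0/\sigma^2}\le s_{n_0}^2\le2.
\]
On $\mathcal E_A$ we also have $\|\mu_{n_0}-AF\|_\Hk\le b+1/\ell$. Thus, for $A\ge C(1+\rho)$,
\[
\Lip(\mu_{n_0}-AF)+\rho/\ell\le bA/4.
\]
It remains to show that $\sup_{t\ge n_0}\Lip(\mu_t-\mu_{n_0})\le bA/4$ with the stated probability.

The functional $\Psi(g)=\exp(c_0\Lip(g)^2)$ is convex. Hence $\Psi(\mu_t-\mu_{n_0})$ is bounded by the nonnegative martingale $M_t=\E[\Psi(f-\mu_{n_0})\mid\F_t]$. Given the initial design, $f-\mu_{n_0}$ is independent of the initial observations, and $\mu_{n_0}$ is centered. Jensen's inequality therefore gives $M_{n_0}\le\E\Psi(f)\le C$. By the maximal inequality,
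\[
\Pp\Big(\sup_{t\ge n_0}\Lip(\mu_t-\mu_{n_0})>bA/4\ \Big|\ \F_{n_0}\Big)\le Ce^{-c_0b^2A^2/16}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:barrier}}
\begin{proof}
Let $T=\inf\{t\ge n_0:D_t<\Delta\}$ and $\varphi=\mathbf 1_{[\Delta,\Delta+\epsilon]}-\mathbf 1_{[\Delta-\epsilon,\Delta]}$. On $\{T=t\}$, the posterior of $D$ is Gaussian with mean below $\Delta$. Reflection about $\Delta$ shows that $\E[\varphi(D)\mid\F_t]\le0$ there. Summing over $t\le n$ gives
\[
\Pp(T>n,\ D\le\Delta+\epsilon\mid\F_{n_0})\ge\E[\varphi(D)\mid\F_{n_0}]
=\int_0^\epsilon\big(p(\Delta+r)-p(\Delta-r)\big)\,dr,
\]
where $p$ is the density of $\mathcal N(D_{n_0},s_{n_0}^2)$. By the bounds in Lemma~\ref{lem:trap}, $p'(y)=(D_{n_0}-y)p(y)/s_{n_0}^2\ge c$ on $[0,b]$. The integral is therefore at least $c\epsilon^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:residual}}
\begin{proof}
By Lemma~\ref{lem:geometry}, every query after the initial design is within $C_1h$ of $u$ or of $v$. We first count those with $\pi(x_{t+1})=v$.

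In such a round, $\hf_t(v)\ge\hf_t(u)-CAh$. For large $C_2$, this implies
\[
\rho\sigma_t(v)\ge D_t-CAh>\rho\epsilon,
\]
and hence $\sigma_t(v)>\epsilon$. Suppose that $N\ge1$ such rounds have already occurred. Any $g$ with $\|g\|_t\le1$ has $|g|\le\sigma/\sqrt N$ at one of their queries. By (F1) and (F2),
\[
\sigma_t(v)\le\sigma/\sqrt N+C_1h/\ell\le\sigma/\sqrt N+\epsilon/2.
\]
So $N<4\sigma^2/\epsilon^2$, and there are at most $1+4\sigma^2/\epsilon^2$ such rounds in total.

Now take $g(x)=\epsilon w(x)(x^{(1)})^j$. By (F3), $\|g\|_\Hk=\epsilon\ell^j\sqrt{j!}\le1$. We have $|g|\le\epsilon$ everywhere, and $|g|\le\epsilon(C_1h)^j$ at the queries near $u$. Thus
\[
\|g\|_n^2\le1+\sigma^{-2}\epsilon^2\big(n_0+1+4\sigma^2/\epsilon^2+n(C_1h)^{2j}\big)\le C.
\]
Since $g(v)-g(u)=\epsilon e^{-1/(2\ell^2)}$, fact (F1) gives $s_n\ge c\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extrapolation}}
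\begin{proof}
For an integer $1\le j\le m$, put
\[
\tau_j=\frac{(2d/\ell^2)^{j/2}}{\sqrt{j!}},\qquad\theta=\tau_j(2djm)^{-j},\qquad
\mathcal U=\{g:\|g\|_\Hk\le1,\ \|g\|_\infty>2\tau_j\}.
\]
We show that $\E_f\|\sigma_t\|_\infty\le3\tau_j$ whenever $t-n_0\ge m^{C_*j}$, for a suitable constant $C_*$. We may assume $\tau_j<1$.

\emph{Step 1: sublevel sets.} We claim that $S=\{x\in\X:|g(x)|\le\theta\}$ has volume less than $1/(2m)$ for every $g\in\mathcal U$. Suppose otherwise, and choose $x_0$ with $|g(x_0)|>2\tau_j$.

For a unit vector $\omega$, let $R_\omega$ be the length of the ray from $x_0$ inside $\X$, and let $l_\omega$ be the length of its part in $S$. Polar coordinates give
\[
\operatorname{vol}(S)\le\int l_\omega R_\omega^{d-1}\,d\omega,\qquad 1=\frac1d\int R_\omega^d\,d\omega.
\]
So $S$ occupies a fraction at least $\lambda=1/(2dm)$ of some ray. Parametrize this segment by $[0,1]$, and call the restriction of $g$ to it $G$. Greedy selection gives $j$ parameter values that correspond to points of $S$ and have pairwise distances at least $\lambda/j$.

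Interpolate $G$ at these nodes. The Lagrange basis polynomials at $0$ have absolute values summing to at most $(j/\lambda)^j$. By (F2) and $(2j-1)!!\le2^jj!$, we have $\|G^{(j)}\|_\infty/j!\le\tau_j$. The interpolation remainder formula then gives
\[
|g(x_0)|\le\theta(j/\lambda)^j+\tau_j=2\tau_j,
\]
a contradiction.

\emph{Step 2: detection.} The functions in $\mathcal U$ are uniformly bounded and uniformly Lipschitz. By the standard entropy bound for Lipschitz classes, $\mathcal U$ contains a $\theta/2$-net in supremum norm of size at most $\exp(C\theta^{-d})$.

For a fixed net element, Step~1 and Assumption~\ref{asm:spread} show that each query has $|g(x_{i+1})|>\theta$ with conditional probability at least $1/2$. Put $N=t-n_0$. By the Azuma--Hoeffding inequality, this happens in at least $N/4$ rounds, except with probability $e^{-N/8}$. If $N\ge C\theta^{-d-2}$, a union bound shows that, with probability at least $1-e^{-N/16}\ge1-\tau_j$,
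\[
\sum_{i\le t}g(x_i)^2\ge N\theta^2/16>\sigma^2\qquad\text{for all }g\in\mathcal U.
\]
On this event no $g$ with $\|g\|_t\le1$ belongs to $\mathcal U$, so $\|\sigma_t\|_\infty\le2\tau_j$ by (F1). Hence $\E_f\|\sigma_t\|_\infty\le3\tau_j$. Since $j\le m$, we have $1/\theta\le(Cm^{5/2})^j$, so the condition $N\ge m^{C_*j}$ suffices.

\emph{Step 3: choice of degree.} If $\kappa$ is below a large constant, the lemma follows from $\sigma_t\le1$. Otherwise take
\[
j=\min\Big\{m,\Big\lfloor\frac{\log n}{2C_*\log m}\Big\rfloor\Big\}\ge1,
\]
so that $m^{C_*j}\le\sqrt n$. Either $j=m$ or $j\ge c\kappa$. In both cases $j\log j\ge c\min\{\log m,\kappa\log\kappa\}$. The bound $\tau_j\le Ce^{-(j\log j)/4}$ completes the proof.
\end{proof}

\end{document}
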